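# Mesh independence of superlinear Krylov–Uzawa convergence for the Stokes problem: an obstruction and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract**

On smooth domains the Krylov–Uzawa iteration for the Stokes problem converges superlinearly in function space. We study whether this remains true uniformly in the mesh. The answer is negative for every conforming piecewise polynomial element, of any degree, that uses the same space for all velocity components, provided that the meshes contain a smoothly mapped periodic patch whose map lies outside a closed nowhere dense set. The discrete eigenvalues then become dense in an interval, and the worst-case convergence is only linear for at least $ch^{-1/2}$ steps. For several classical elements no map has to be excluded. We then construct a different symmetric discretization, which is built from scalar Poisson solves and needs no discrete inf-sup condition. On $C^2$ domains, for all sufficiently rich Galerkin subspaces, its conjugate gradient iteration has the mesh independent convergence factor $O(\ln k/k)$ in two dimensions and $O(k^{-1/2})$ in three. For smooth domains and data it has the optimal order of accuracy.

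**Mathematics Subject Classification** 65F10 · 65J10 · 65N30

## 1 Introduction

Let $\Omega\subset\mathbf R^d$ be a bounded domain, and consider the Stokes problem

$$
\begin{cases}-\Delta\mathbf u+\nabla p=\mathbf f\\ \operatorname{div}\mathbf u=0\\ \mathbf u|_{\partial\Omega}=0.\end{cases}\tag{1.1}
$$

Uzawa type methods solve it through a sequence of Poisson problems. The Krylov–Uzawa iteration [17] is the conjugate gradient (CG) method for the pressure equation, whose operator is $S=\operatorname{div}\Delta^{-1}\nabla$. Axelsson and Karátson [3] observed that on $C^3$ domains this iteration converges superlinearly in function space. The reason is a theorem of Crouzeix [7]: $S$ is a compact perturbation of an operator whose spectrum consists of the two points $1/2$ and $1$.

A function space estimate is meant to predict what happens on fine meshes. For a compact perturbation of the identity it does so, because Galerkin projection preserves the identity and does not increase singular values. This is the basis of the mesh independent superlinear estimates for elliptic problems in [2], see also [9]. The argument does not apply to $S$. There are two limit points, and the compactness comes from a cancellation which a discrete Laplacian need not respect. The present paper asks whether the Stokes problem nevertheless admits mesh independent superlinear convergence.

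Our first result is that a better choice of element cannot provide it. Take any conforming piecewise polynomial pair with the same space for all velocity components, on meshes that contain a periodic patch deformed by a $C^2$ map. Unless this map belongs to a closed nowhere dense exceptional set, the eigenvalues of the discrete Schur complement become dense in an interval. For suitable initial guesses the convergence is then only linear during $ch^{-1/2}$ steps (Theorem 4.5). This holds in every dimension $d\ge2$ and for every degree. It holds even on the disk, where the iteration in function space terminates in two steps. For several classical elements we show that the exceptional set is empty.

Our second result is that a different discretization does provide it. On $C^2$ domains in two and three dimensions we write $3S-2S^2-I$ as a chain of scalar Poisson solves, in a form whose compactness survives every Galerkin approximation. The resulting problem is symmetric, and it is positive definite for an arbitrary pressure space once the space used for the Poisson solves is rich enough. Its CG iteration converges superlinearly, with a bound independent of both spaces (Theorem 5.3).

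For smooth domains and data we also prove that the new scheme has the optimal order of accuracy (Theorem 6.1), and that stable standard elements retain a superlinear error bound down to the level of the discretization error (Theorem 6.2).

Fourier symbols of particular Stokes elements have been computed before, e.g. in [8,13], and it is known that the discrete spectrum need not approximate that of $S$, see [5]. Our first result differs from these in that it treats all elements at once, without computing a symbol. Its proof borrows the use of null vectors of minimal degree from Kronecker's theory of matrix pencils [11]. The second result builds on the relation between $S$ and conjugate harmonic fields [10,16], and on Crouzeix's use of a defining function of the boundary [7]. Boundary integral equations of the second kind for such problems are classical [14]. Our construction uses only Galerkin Poisson solves in $\Omega$.

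Sections 2 and 3 collect the background. The obstruction is proved in Sect. 4, the new discretization is studied in Sect. 5, and Sect. 6 deals with smooth data.

## 2 The Schur complement and its discretization

Throughout, $\Omega$ is a bounded connected Lipschitz domain and $d\ge2$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $L_0^2(\Omega)$ for the functions of mean zero. The space $H_0^1(\Omega)$ carries the norm $\|\nabla v\|$. Its vector fields satisfy

$$
\|\nabla\mathbf v\|^2=\|\operatorname{div}\mathbf v\|^2+\|\operatorname{curl}\mathbf v\|^2,\tag{2.1}
$$

where $|\operatorname{curl}\mathbf v|^2=\sum_{i<j}|\partial_iv_j-\partial_jv_i|^2$.

For a closed subspace $W\subset H_0^1(\Omega)$ and $p\in L^2(\Omega)$, let $\mathbf u\in W^d$ solve

$$
\langle\nabla\mathbf u,\nabla\mathbf v\rangle=\langle p,\operatorname{div}\mathbf v\rangle\qquad(\forall\mathbf v\in W^d),\tag{2.2}
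$$

and set $S_Wp:=\operatorname{div}\mathbf u$. Then $S_W$ is self-adjoint, $S_W1=0$ and $\langle S_Wp,p\rangle=\|\nabla\mathbf u\|^2$. By (2.1), $0\le S_W\le I$.

The choice $W=H_0^1(\Omega)$ gives $S$. On $L_0^2(\Omega)$ we have $S\ge\gamma^2I$, where $\gamma>0$ is the inf-sup constant. If $(\mathbf u^*,p^*)$ solves (1.1) with $\mathbf f\in H^{-1}(\Omega)^d$, then

$$
Sp^*=\tilde f:=\operatorname{div}\Delta^{-1}\mathbf f.\tag{2.3}
$$

Let $W_h\subset H_0^1(\Omega)$ and $Q_h\subset L_0^2(\Omega)$ be finite dimensional, and let $\Pi_h$ be the orthogonal projection onto $Q_h$. Define $\tilde f_h$ like $\tilde f$, with the Poisson problem solved in $W_h^d$. The standard Galerkin method with the pair $(W_h^d,Q_h)$ leads to

$$
S_hp_h=\Pi_h\tilde f_h,\qquad S_h:=\Pi_hS_{W_h}|_{Q_h}.\tag{2.4}
$$

The discrete Krylov–Uzawa iteration is the CG method for (2.4) in the $L^2$ inner product.

## 3 Background on the conjugate gradient method

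### 3.1 Mesh independent superlinear convergence

For a bounded, self-adjoint and coercive operator $A$, the CG errors satisfy

$$
\|e_k\|_A=\min\{\|P(A)e_0\|_A:\ \deg P\le k,\ P(0)=1\},\tag{3.1}
$$

where $\|e\|_A^2=\langle Ae,e\rangle$. A family $(A_h)$ has *mesh independent superlinear convergence* if there is a sequence $\varepsilon_k\to0$ such that

$$
\|e_k\|_{A_h}\le\varepsilon_k^{\,k}\,\|e_0\|_{A_h}\tag{3.2}
$$

for all $h$, all $k\ge1$ and all initial guesses.

### 3.2 An upper and a lower estimate

The upper estimate is well known, see [1,18] or [3, (3.11)].

**Lemma 3.1** *Let $A=I+E\ge\alpha I$, where $\alpha>0$ and $E$ is compact and self-adjoint. Let $\mu_j$ be the eigenvalues of $E$, ordered by decreasing modulus and continued by zeros if necessary. Then $P_k(\lambda):=\prod_{j\le k}\big(1-\lambda/(1+\mu_j)\big)$ satisfies*

$$
\|P_k(A)\|\le\prod_{j=1}^k\frac{2|\mu_j|}{\alpha}.
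$$

**Lemma 3.2** *Let $0<A\le I$ act in a finite dimensional space. Suppose that each point of an interval of length $\ell$ is within distance $\epsilon\le\ell/4$ of an eigenvalue of $A$. Then there is an initial error $e_0\ne0$ such that*

$$
\|e_k\|_A\ge\Big(\frac{\ell}{8\mathrm e}\Big)^k\|e_0\|_A\qquad\Big(1\le k\le\frac{\ell}{4\epsilon}\Big).
$$

*Proof* For each such $k$, approximate $k+1$ equidistant points of the interval by eigenvalues. We obtain a set $\Lambda_k=\{\lambda_0,\dots,\lambda_k\}\subset(0,1]$ with $|\lambda_i-\lambda_j|\ge|i-j|\,\ell/(2k)$. If $\deg P\le k$ and $P(0)=1$, then Lagrange interpolation gives

$$
1\le\max_{\Lambda_k}|P|\ \sum_{i=0}^k\frac{(2k/\ell)^k}{i!\,(k-i)!}\le\Big(\frac{4\mathrm e}{\ell}\Big)^k\max_{\Lambda_k}|P|.
$$

Choose $e_0$ so that its component in the eigenspace of $\lambda$ has squared $A$-norm $\sum_{k:\,\lambda\in\Lambda_k}2^{-k}/(k+1)$. Then $\|e_0\|_A\le1$ and $\|P(A)e_0\|_A\ge2^{-k}\max_{\Lambda_k}|P|$. The claim follows from (3.1). ∎

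## 4 Linear convergence for conforming finite elements

### 4.1 Locally structured families

Let $K=(0,1)^d$. A *pattern* consists of finitely many nonzero, compactly supported, piecewise polynomial functions $\varphi_a\in H^1(\mathbf R^d)$ and $\chi_b\in L^2(\mathbf R^d)$. Their integer translates are called basis functions. The spaces of all, possibly infinite, combinations of these translates are denoted by $\mathcal W$ and $\mathcal Q$, respectively. We require:

- **(P1)** In each space, the basis functions that do not vanish identically on $K$ are linearly independent on $K$.
- **(P2)** $\mathcal W$ contains the affine functions and $\mathcal Q$ contains the constants.

Examples on periodic meshes are the Taylor–Hood, Scott–Vogelius, MINI, conforming Crouzeix–Raviart and tensor product elements of all degrees [6], and pairs of tensor product spline spaces.

Let $D\subset\mathbf R^d$ be a ball and $F:\overline D\to\Omega$ a $C^2$ embedding. A family $(W_h,Q_h)$, $h\to0$, is *locally structured* with map $F$ if there are bi-Lipschitz embeddings $F_h:D\to\Omega$ with $\|F_h'-F'\|_{L^\infty(D)}\le Ch$ such that, under the substitution $x=F_h(hy)$:

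- the functions of $W_h$ and $Q_h+\mathbf R$ coincide on $D/h$ with functions of $\mathcal W$ and $\mathcal Q$, respectively;
- the functions of $\mathcal W$ and $\mathcal Q$ with compact support in $D/h$, extended by zero, belong to $W_h$ and $Q_h+\mathbf R$, respectively.

Nothing is assumed about the rest of the mesh. Uniform refinement of a single coarse element gives such a family. Parametric elements correspond to $F_h=F$, and straight simplices to the nodal interpolant $F_h$ of $F$.

### 4.2 The symbol

In the rest of this section functions may be complex valued. Let $\Theta:=\mathbf R^d\setminus2\pi\mathbf Z^d$, which is a connected set. For $\theta\in\Theta$, let $\mathcal W_\theta$ and $\mathcal Q_\theta$ consist of the functions in $\mathcal W$ and $\mathcal Q$ that are *quasiperiodic*:

$$
w(y+n)=e^{i\theta\cdot n}w(y)\qquad(n\in\mathbf Z^d).
$$

Both spaces carry the inner product of $L^2(K)$, and $\Pi$ denotes the orthogonal projection onto $\mathcal Q_\theta$. By (P1), the sums $\sum_ne^{i\theta\cdot n}\varphi_a(\cdot-n)$ form a basis of $\mathcal W_\theta$ that depends continuously on $\theta$, and similarly for $\mathcal Q_\theta$.

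For a real symmetric matrix $G$, define $L_G$ on $\mathcal W_\theta$ by $\langle L_Gw,v\rangle=\sum_{i,j} G_{ij}\langle\partial_iw,\partial_jv\rangle$. Let $B_i:=\Pi\partial_i:\mathcal W_\theta\to\mathcal Q_\theta$. Whenever $L_G$ is invertible, we define the Hermitian operator

$$
\Sigma(\theta,G):=\sum_{i,j}G_{ij}B_iL_G^{-1}B_j^*\qquad\text{on }\mathcal Q_\theta.\tag{4.1}
$$

If $G=J^{-1}J^{-T}$, this is the Schur complement on the mesh deformed by the matrix $J$. Indeed, write $\nabla_J=J^{-T}\nabla$ and $\operatorname{div}_J=\nabla_J\cdot$. Then $\Sigma p=\Pi\operatorname{div}_J\mathbf u$, where $\mathbf u\in\mathcal W_\theta^d$ solves

$$
\langle\nabla_J\mathbf u,\nabla_J\mathbf v\rangle=\langle p,\operatorname{div}_J\mathbf v\rangle\qquad(\forall\mathbf v\in\mathcal W_\theta^d).\tag{4.2}
$$

**Lemma 4.1** *Let $G=J^{-1}J^{-T}$.*

*(a) We have $0\le\Sigma\le I$. A function $p\in\mathcal Q_\theta$ satisfies $\Sigma p=p$ if and only if $p=\sum G_{ij}\partial_i\partial_j\phi$ for a quasiperiodic $\phi$ with $\nabla\phi\in\mathcal W_\theta^d$. In that case $\mathbf u=\nabla_J\phi$.*

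*(b) The largest eigenvalue of $\Sigma(\theta,G)$ tends to $1$ as $\theta\to0$.*

*Proof* (a) By Parseval's identity, (2.1) holds for quasiperiodic fields. Hence

$$
\langle\Sigma p,p\rangle=\|\operatorname{div}_J\mathbf u\|^2+\|\operatorname{curl}_J\mathbf u\|^2\ge\|\Sigma p\|^2,
$$

which gives the bounds. If $\Sigma p=p$, then equality holds, so $\operatorname{div}_J\mathbf u=p$ and $\operatorname{curl}_J\mathbf u=0$. Since $\theta\in\Theta$, the Fourier series of $\mathbf u$ yields a quasiperiodic potential $\phi$. Conversely, if $\phi$ is as stated, then $\nabla_J\phi$ solves (4.2) by the polarized form of (2.1).

(b) By (P1), (P2) and translation, the coefficients of $\varphi_a(\cdot-n)$ in the functions $1$ and $y$ have the form $c_a$ and $c_an+b_a$. Therefore

$$
w_\theta:=\sum_{a,n}e^{i\theta\cdot n}(c_a+i\theta\cdot b_a)\varphi_a(\cdot-n)=1+i\theta\cdot y+O(|\theta|^2)\quad\text{in }H^1(K).
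$$

Likewise there is $p_\theta\in\mathcal Q_\theta$ with $p_\theta=1+O(|\theta|)$ in $L^2(K)$. The field $\mathbf v:=w_\theta J^{-T}\theta/|J^{-T}\theta|^2$ satisfies $\operatorname{div}_J\mathbf v=i+O(|\theta|)$ and $\|\nabla_J\mathbf v\|=1+O(|\theta|)$. Thus

$$
\langle\Sigma p_\theta,p_\theta\rangle\ge|\langle p_\theta,\operatorname{div}_J\mathbf v\rangle|^2/\|\nabla_J\mathbf v\|^2\to1.\qquad∎
$$

We will also use the following observation. If a continuous family of Hermitian operators has a constant characteristic polynomial, then its eigenprojections are continuous, since they are fixed polynomials in the operator.

### 4.3 The spectrum of the symbol is never constant

For the undiscretized problem the operator corresponding to (4.1) is the identity, for all $\theta$ and all positive definite $G$. The next theorem is the key step: no pattern even has a constant spectrum.

**Theorem 4.2** *For every pattern and every nonempty open set $\mathcal G$ of positive definite matrices, the characteristic polynomial of $\Sigma(\theta,G)$ is not constant on $\Theta\times\mathcal G$.*

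*Proof* Suppose that it is constant. By Lemma 4.1(b), $1$ is one of its roots. Fix $\theta$ such that $\theta_1,\theta_2,2\pi$ are rationally independent, and set $X_t:=\partial_1+t\partial_2$.

*Step 1. The operators $\partial_2$ and $X_t$, $t\in\mathbf C$, are injective on $\mathcal W_\theta$.*

The frequencies of a function in $\mathcal W_\theta$ have the form $\xi=\theta+2\pi n$, so $\xi_1\neq 0$ and $\xi_2\ne0$. This proves the claim for $\partial_2$. If $X_tw=0$, then all frequencies of $w$ satisfy $\xi_1+t\xi_2=0$. Any two of them thus satisfy $\xi_1\xi_2'=\xi_1'\xi_2$, that is,

$$
\theta_1(n_2'-n_2)+\theta_2(n_1-n_1')+2\pi(n_1n_2'-n_1'n_2)=0.
$$

Hence $\xi_1=\xi_1'$, and $\partial_1w=i\xi_1w$ with a single number $\xi_1\ne0$. No nonzero polynomial satisfies this equation. Since $w$ is piecewise polynomial, $w=0$.

*Step 2. For real $t$, the space $N_t:=\{w\in\mathcal W_\theta:X_tw\in\mathcal Q_\theta\}$ satisfies*

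$$
N_t\ne\{0\},\qquad\partial_2N_t\subset X_t\mathcal W_\theta.\tag{4.3}
$$

The characteristic polynomial is rational in $G$. It is therefore the same for every symmetric $G$ for which $L_G$ is invertible. By Step 1, this includes

$$
G_\epsilon:=(\mathbf e_1+t\mathbf e_2)(\mathbf e_1+t\mathbf e_2)^T+\epsilon^2\mathbf e_2\mathbf e_2^T\qquad(\epsilon\ge0),
$$

where $\mathbf e_j$ are the coordinate vectors. Write $L_\epsilon$ and $\Sigma_\epsilon$ for the corresponding operators. Given $p\in\mathcal Q_\theta$, define $w,v\in\mathcal W_\theta$ by

$$
\langle L_\epsilon w,\varphi\rangle=\langle p,X_t\varphi\rangle,\qquad\langle L_\epsilon v,\varphi\rangle=\epsilon\langle p,\partial_2\varphi\rangle\qquad(\forall\varphi\in\mathcal W_\theta).
$$

Then $\Sigma_\epsilon p=\Pi(X_tw+\epsilon\partial_2v)$. Parseval's identity gives $\langle X_tw,\partial_2v\rangle=\langle\partial_2w,X_tv\rangle$, whence

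$$
\langle\Sigma_\epsilon p,p\rangle=\langle L_\epsilon w,w\rangle+\langle L_\epsilon v,v\rangle=\|X_tw+\epsilon\partial_2v\|^2+\|X_tv-\epsilon\partial_2w\|^2.
$$

Consequently, $\Sigma_\epsilon p=p$ implies

$$
p=X_tw+\epsilon\partial_2v,\qquad X_tv=\epsilon\partial_2w.\tag{4.4}
$$

Since $1$ is an eigenvalue of $\Sigma_0$, the first relation shows that $N_t\ne\{0\}$.

Now let $w_0\in N_t$ and $p_0:=X_tw_0$. For $\epsilon=0$ the function $w$ associated with $p_0$ is $w_0$, and $\Sigma_0p_0=p_0$. By continuity of the eigenprojections, there are $p_\epsilon\to p_0$ with $\Sigma_\epsilon p_\epsilon=p_\epsilon$. The associated functions $w_\epsilon$ tend to $w_0$. For $\epsilon>0$, (4.4) gives $\partial_2w_\epsilon\in X_t\mathcal W_\theta$. This space is closed, so (4.3) follows.

*Step 3. Descent on the degree.*

The pencil $(I-\Pi)X_t$ on $\mathcal W_\theta$ has a nontrivial kernel for every real $t$. Hence it has a null vector that is a nonzero polynomial in $t$. Choose one of minimal degree $\nu$:

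$$
w(t)=\sum_{j=0}^\nu t^jw^{(j)},\qquad w^{(j)}\in\mathcal W_\theta,\quad w^{(\nu)}\ne0,\qquad X_tw(t)\in\mathcal Q_\theta.
$$

By (4.3), the finite linear system

$$
X_tv(t)=\partial_2w(t),\qquad v(t)\in\mathcal W_\theta,\tag{4.5}
$$

is solvable for all real $t$. By Step 1 its matrix has full column rank for every complex $t$. Solvability is thus equivalent to the vanishing of certain minors of the augmented matrix. These are polynomials in $t$, so (4.5) is uniquely solvable for all $t\in\mathbf C$. By Cramer's rule, $v(t)$ is rational and has no poles in $\mathbf C$, hence it is a polynomial.

Compare the leading terms in (4.5). Since $\partial_2$ is injective, we find that $\nu\ge1$ and that $v$ has degree $\nu-1$ and leading coefficient $w^{(\nu)}$. Differentiating the relation $X_tw(t)\in\mathcal Q_\theta$ with respect to $t$, we obtain

$$
X_t\big(w'(t)+v(t)\big)=X_tw'(t)+\partial_2w(t)\in\mathcal Q_\theta.
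$$

Thus $w'+v$ is a polynomial null vector of degree $\nu-1$, with leading coefficient $(\nu+1)w^{(\nu)}\ne0$. This contradicts the minimality of $\nu$. ∎

### 4.4 Exceptional maps

Let $G_F:=(F')^{-1}(F')^{-T}$. We call $F$ *exceptional* for the pattern if the characteristic polynomial of $\Sigma(\theta,G_F(x))$ is constant on $\Theta\times D$.

**Corollary 4.3** *For every pattern, the exceptional maps form a closed nowhere dense subset of the $C^2$ embeddings $\overline D\to\Omega$. Every exceptional map can be made non-exceptional by an arbitrarily small perturbation from $C_c^\infty(D)^d$.*

*Proof* Closedness follows from the continuity of the symbol. Let $F$ be exceptional, let $x_0\in D$, and let $\eta\in C_c^\infty(D)$ equal $1$ near $x_0$. The map $J\mapsto J^{-1}J^{-T}$ is open. By Theorem 4.2 there are thus matrices $J$, arbitrarily close to $F'(x_0)$, whose symbol has, for some $\theta$, a characteristic polynomial different from the one belonging to $F$. The map

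$$
F(x)+\eta(x)\big(J-F'(x_0)\big)(x-x_0)
$$

has derivative $J$ at $x_0$ and equals $F$ near $\partial D$. Hence it is not exceptional. ∎

For the most common elements no perturbation is needed.

**Proposition 4.4** *There are no exceptional maps for the following patterns:*

*(i) the MINI element on any periodic simplicial mesh;*

*(ii) the Taylor–Hood element $\mathbb P_2/\mathbb P_1$ on the uniform simplicial mesh cut out by the hyperplanes $y_i\in\mathbf Z$ and $y_i-y_j\in\mathbf Z$;*

*(iii) the elements $\mathbb Q_m/\mathbb Q_{m-1}$ and $\mathbb Q_m/\mathbb P_{m-1}^{\rm disc}$, $m\ge2$, on the mesh of unit cubes.*

*Proof* Suppose that for some $G>0$ the characteristic polynomial does not depend on $\theta$. By Lemma 4.1, for each $\theta\in\Theta$ there is $p\ne0$ with $\Sigma p=p$. Let $\phi$ be its potential.

(i) The divergence $p$ of $\mathbf u$ is affine on each simplex, whereas every nonzero directional derivative of the bubble function has degree $d\ge2$. Hence $\mathbf u$ has no bubble part. Then $p$ is piecewise constant, continuous and quasiperiodic, so $p=0$, a contradiction.

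(ii) The function $\phi$ is piecewise cubic and $C^1$. The jump of its Hessian across a face with normal $\mathbf n$ is a multiple of $\mathbf n\mathbf n^T$, so the continuity of $p$ implies $\phi\in C^2$. The polynomial pieces on the two sides of a face in a mesh hyperplane $\{l=0\}$ therefore differ by $c\,l^3$.

Each $(d-2)$-dimensional face lies in at most three mesh hyperplanes, and the corresponding cubes $l^3$ are linearly independent. The differences around this face sum to zero, so $c$ is constant along each hyperplane. Each hyperplane is invariant under a nonzero integer translation. If $\theta_1,\dots,\theta_d,2\pi$ are rationally independent, quasiperiodicity forces $c=0$. Then $\phi$ is a quasiperiodic polynomial, so $\phi=0$, a contradiction.

(iii) Take $\theta=(\pi,\theta_2,0,\dots,0)$ and $w:=\partial_1\phi\in\mathcal W_\theta$. In the slab $0<y_1<1$, the coefficient of $y_1^m$ in $w$ is a continuous function of the other variables. It does not depend on $y_2$, because $\partial_2w=\partial_1(\partial_2\phi)$ has degree at most $m-1$ in $y_1$. It therefore vanishes when $e^{i\theta_2}\ne1$. By continuity of the eigenprojection and of the solution of (4.2), it also vanishes for every eigenfunction with eigenvalue $1$ at $\theta_2=0$.

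However, at $\theta_2=0$, Lemma 4.1(a) shows that every continuous antiperiodic piecewise polynomial $p(y_1)$ of exact degree $m-1$ is such an eigenfunction. Its function $w$ is a primitive of $p/G_{11}$ and has exact degree $m$. This is a contradiction. ∎

### 4.5 The lower bound

We can now prove our first main theorem.

**Theorem 4.5** *Let $(W_h,Q_h)$ be locally structured, with any pattern and a non-exceptional map $F$. There are an interval $\mathcal I\subset(0,1)$ of positive length and constants $C,c,\sigma>0$ such that the following holds for all small $h$.*

*(a) Every point of $\mathcal I$ is within distance $Ch^{1/2}$ of an eigenvalue of $S_h$.*

*(b) If $S_h$ is invertible, then for each right-hand side there is an initial guess, different from the solution, for which the Krylov–Uzawa iteration satisfies*

$$
\|e_k\|_{S_h}\ge\sigma^k\|e_0\|_{S_h}\qquad(1\le k\le ch^{-1/2}).
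$$

*In particular, no estimate of the form (3.2) holds.*

*Proof* The ordered eigenvalues of $\Sigma(\theta,G_F(x))$ are continuous on the connected open set $\Theta\times D$, and one of them is not constant. Along a suitable compact path $\Gamma\subset\Theta\times D$ it therefore takes all values in a compact interval $\mathcal I\subset(0,1)$ of positive length. All constants below are uniform on $\Gamma$.

Let $\lambda\in\mathcal I$ be attained at $(\theta,x_0)\in\Gamma$, and put $J:=F'(x_0)$. Take a normalized eigenfunction $p$ and the solution $\mathbf u$ of (4.2). Consider the residuals

$$
\mathcal R_1(\mathbf u,p;\mathbf v):=\int_{\mathbf R^d}\big(\nabla_J\mathbf u:\nabla_J\overline{\mathbf v}-p\operatorname{div}_J\overline{\mathbf v}\big),\qquad
\mathcal R_2(\mathbf u,p;r):=\int_{\mathbf R^d}(\operatorname{div}_J\mathbf u-\lambda p)\,\overline r.
$$

They vanish when $\mathbf v$ and $r$ are basis functions, because the integral against a basis function equals the integral over $K$ against its quasiperiodic sum.

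We first localize $(\mathbf u,p)$. Let $R:=h^{-1/2}$, and let $\eta$ be a fixed smooth cutoff function that equals $1$ near the origin. Multiply the coefficients of the basis functions with shift $n$ by $\eta((n-x_0/h)/R)$, and call the result $(\mathbf u_1,p_1)$. On the support of any basis function, this pair differs from a constant multiple of $(\mathbf u,p)$ by $O(1/R)$ in $H^1\times L^2$. Its residuals are therefore $O(1/R)$ at $O(R^d)$ basis functions and zero at all others. By (P1) and the Cauchy–Schwarz inequality,

$$
|\mathcal R_1(\mathbf u_1,p_1;\mathbf v)|\le CR^{d/2-1}\|\mathbf v\|_{L^2(B)},\qquad|\mathcal R_2(\mathbf u_1,p_1;r)|\le CR^{d/2-1}\|r\|_{L^2(B)}
$$

for all $\mathbf v\in\mathcal W^d$ and $r\in\mathcal Q$. Here $B$ is a ball of radius $CR$ about $x_0/h$.

We need the gradient of $\mathbf v$ in the first bound. Choose $j$ with $|e^{i\theta_j}-1|\ge c$, and set

$$
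(\mathbf u_2,p_2):=(\mathbf u_1,p_1)(\cdot+\mathbf e_j)-(\mathbf u_1,p_1).
$$

Moving the difference to the test function gives

$$
|\mathcal R_1(\mathbf u_2,p_2;\mathbf v)|\le CR^{d/2-1}\|\nabla\mathbf v\|_{L^2(2B)},\qquad|\mathcal R_2(\mathbf u_2,p_2;r)|\le CR^{d/2-1}\|r\|_{L^2(2B)}.
$$

Moreover, $\|\nabla\mathbf u_2\|+\|p_2\|\le CR^{d/2}$. We also have $\|p_2\|\ge cR^{d/2}$, since $p_2=(e^{i\theta_j}-1)p$ on a ball of radius $cR$.

For small $h$, the ball $2B$ lies compactly in $D/h$, and on it $F_h'(hy)=J+O(h^{1/2})$. Define $\hat{\mathbf u}(F_h(hy)):=h\mathbf u_2(y)$ and $\hat p(F_h(hy)):=p_2(y)$, extended by zero. These functions belong to the complexifications of $W_h^d$ and $Q_h+\mathbf R$. A change of variables yields

$$
\begin{aligned}
|\langle\nabla\hat{\mathbf u},\nabla\mathbf v\rangle-\langle\hat p,\operatorname{div}\mathbf v\rangle|&\le Ch^{1/2}\|\hat p\|\,\|\nabla\mathbf v\|&&(\forall\mathbf v\in W_h^d),\\
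|\langle\operatorname{div}\hat{\mathbf u}-\lambda\hat p,r\rangle|&\le Ch^{1/2}\|\hat p\|\,\|r\|&&(\forall r\in Q_h+\mathbf R).
\end{aligned}
$$

The first inequality gives $\|S_{W_h}\hat p-\operatorname{div}\hat{\mathbf u}\|\le Ch^{1/2}\|\hat p\|$. Extend $S_h$ by zero on the constants. The second inequality then gives $\|S_h\hat p-\lambda\hat p\|\le Ch^{1/2}\|\hat p\|$. As $S_h$ is self-adjoint, it has an eigenvalue within $Ch^{1/2}$ of $\lambda$. For small $h$ this eigenvalue is positive, so its eigenfunctions lie in $Q_h$. This proves (a), and (b) follows from Lemma 3.2. ∎

**Remark 4.6** (i) The lower bound applies to every polynomial in $S_h$, so polynomial preconditioning cannot remove it.

(ii) Consider any simplicial element that satisfies (P1) and (P2) on uniformly refined meshes. By Corollary 4.3, the theorem applies either to these meshes or to the meshes obtained by an arbitrarily small smooth displacement of their nodes. Thus no such element satisfies (3.2) on the class of all shape regular meshes.

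(iii) We do not know whether any pattern has an exceptional map. The theorem makes no statement about families without a structured patch, or about stabilized or nonconforming methods.

## 5 A discretization with mesh independent superlinear convergence

In this section $d\in\{2,3\}$ and $\partial\Omega\in C^2$. We replace (2.3) by the equivalent equation

$$
Ap^*=g,\qquad A:=3S-2S^2,\quad g:=(3I-2S)\tilde f.\tag{5.1}
$$

The polynomial $3\lambda-2\lambda^2$ maps both $1/2$ and $1$ to $1$, and $A\ge S\ge\gamma^2I$ on $L_0^2(\Omega)$. By Remark 4.6(i), substituting $S_h$ for $S$ would not help. Instead we carry out the cancellation in $A-I$ analytically, before discretizing.

### 5.1 The construction

Fix $\rho\in C^2(\overline\Omega)$ with $\rho>0$ in $\Omega$, and with $\rho=0$ and $|\nabla\rho|=1$ on $\partial\Omega$. For instance, $\rho$ may equal the distance to the boundary near $\partial\Omega$ [12, Lemma 14.16]. Any such $\rho$ is comparable to this distance. Set

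$$
a:=\frac{1-|\nabla\rho|^2}{\rho}-\Delta\rho,\qquad M:=2\nabla^2\rho-(\Delta\rho)I,\qquad\Lambda v:=2\nabla\rho\cdot\nabla v+v\Delta\rho.
$$

The coefficients $a$ and $M$ are bounded. If $d=2$, we regard planar vectors as vectors in $\mathbf R^3$ and functions as independent of $x_3$. The curl of a planar field then has only a third component.

For $Z=(z,\mathbf z,\zeta)$ and $V=(v,\mathbf v,\xi)$ in $H_0^1\times(H_0^1)^3\times H_0^1$, define

$$
\begin{aligned}
\mathcal DV&:=(\Lambda v,\ \Lambda\mathbf v+M\nabla\xi),\\
b(Z,V)&:=\int_\Omega\Big(\frac{a\,(\mathbf z\cdot\mathbf v-zv)+2(\nabla^2\rho)\,\mathbf z\cdot\mathbf v}{\rho}+2\zeta\xi\Big),
\end{aligned}
$$

where $\Lambda$ acts componentwise. The form $b$ is symmetric and satisfies

$$
|b(Z,V)|\le C\int_\Omega|Z||V|/\rho.\tag{5.2}
$$

It is bounded, by Hardy's inequality $\|v/\rho\|\le C\|\nabla v\|$.

Let $W\subset H_0^1(\Omega)$ be a closed subspace and $p\in L^2(\Omega)$. We define $E_Wp$ in four stages.

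1. Find $\mathbf u\in W^d$ from (2.2). Set $q:=p-\operatorname{div}\mathbf u$ and $\boldsymbol\omega:=\operatorname{curl}\mathbf u$.
2. Find $Z=:Z_Wp\in W^5$ with $\langle\nabla Z,\nabla V\rangle=\langle(q,\boldsymbol\omega),\mathcal DV\rangle$ for all $V\in W^5$.
3. Find $Y\in W^5$ with $\langle\nabla Y,\nabla V\rangle=b(Z,V)$ for all $V\in W^5$. Set $(s,\mathbf s):=\mathcal DY$.
4. Find $\mathbf w\in W^d$ with $\langle\nabla\mathbf w,\nabla\mathbf v\rangle=\langle\mathbf s,\operatorname{curl}\mathbf v\rangle-\langle s,\operatorname{div}\mathbf v\rangle$ for all $\mathbf v\in W^d$. Set $E_Wp:=s+\operatorname{div}\mathbf w$.

Each stage is bounded uniformly in $W$. Altogether we solve 16 scalar Poisson problems if $d=3$. If $d=2$, three components of $Z$ and of $Y$ vanish, and 8 problems remain. All of them have the same stiffness matrix.

If primes mark the quantities that belong to another pressure $p'$, then

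$$
b(Z,Z')=\langle\nabla Y,\nabla Z'\rangle=\langle s,q'\rangle+\langle\mathbf s,\boldsymbol\omega'\rangle=\langle s,p'\rangle+\langle\nabla\mathbf w,\nabla\mathbf u'\rangle=\langle s+\operatorname{div}\mathbf w,p'\rangle.
$$

Thus $E_W$ is self-adjoint, with

$$
\langle E_Wp,p'\rangle=b(Z_Wp,Z_Wp').\tag{5.3}
$$

Our discrete problem is to find $p_h\in Q_h$ such that

$$
A_hp_h=\Pi_hg_h,\qquad A_h:=I+\Pi_hE_{W_h}|_{Q_h},\quad g_h:=(3I-2S_{W_h})\tilde f_h.\tag{5.4}
$$

The velocity $\mathbf u_h\in W_h^d$ is then the Galerkin solution of $-\Delta\mathbf u=\mathbf f-\nabla p_h$.

### 5.2 Consistency

Write $E$ for the operator $E_W$ with $W=H_0^1(\Omega)$.

**Theorem 5.1** *We have $3S-2S^2=I+E$ on $L^2(\Omega)$.*

*Proof* Both sides are bounded and self-adjoint, so it suffices to compare their quadratic forms for $p\in H^1(\Omega)$. Then $\mathbf u\in H^2(\Omega)^d$ by [12, Theorem 8.12], and $q,\boldsymbol\omega\in H^1$. By (2.1), $\|\boldsymbol\omega\|^2=\langle Sp,p\rangle-\|Sp\|^2$. Since $q=p-Sp$, this gives

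$$
\langle(3S-2S^2-I)p,p\rangle=\|\boldsymbol\omega\|^2-\|q\|^2.\tag{5.5}
$$

The equation $\Delta\mathbf u=\nabla p$ implies

$$
\nabla q=-\operatorname{curl}\boldsymbol\omega,\qquad\operatorname{div}\boldsymbol\omega=0.\tag{5.6}
$$

In particular, $q$ and $\boldsymbol\omega$ are harmonic.

We first claim that stage 2 produces

$$
Z=(\rho q,\ \rho\boldsymbol\omega,\ \nabla\rho\cdot\boldsymbol\omega).\tag{5.7}
$$

These functions belong to $H_0^1(\Omega)$. For the last one, note that on the boundary $\boldsymbol\omega=\mathbf n\times\partial_{\mathbf n}\mathbf u$ is tangential. Further, in the sense of distributions,

$$
\Delta(\rho f)=2\operatorname{div}(f\nabla\rho)-f\Delta\rho\quad\text{for harmonic }f,\qquad\Delta(\nabla\rho\cdot\boldsymbol\omega)=\operatorname{div}(M\boldsymbol\omega).
$$

The second formula uses $\Delta\boldsymbol\omega=0$ and $\operatorname{div}\boldsymbol\omega=0$. It follows from the product rule for smooth $\rho$, and by local $C^2$ approximation in general. These are the equations of stage 2, so (5.7) holds.

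Next let $\psi:=\rho^2/2$. Both $\psi$ and $\nabla\psi$ vanish on $\partial\Omega$. If $f\in H^1(\Omega)$ is harmonic, then $\langle\nabla f,\nabla(\psi f)\rangle=0$, and hence

$$
\int_\Omega f^2\Delta\psi=-2\int_\Omega f\,\nabla f\cdot\nabla\psi=2\int_\Omega\psi|\nabla f|^2.
$$

Similarly, since $\boldsymbol\omega$ and $\partial_i\boldsymbol\omega$ are divergence free, we have, with summation over repeated indices,

$$
\int_\Omega(\nabla^2\psi)\,\boldsymbol\omega\cdot\boldsymbol\omega=-\int_\Omega\partial_j\psi\,\omega_i\,\partial_i\omega_j=\int_\Omega\psi\,\partial_j\omega_i\,\partial_i\omega_j.
$$

By (5.6),

$$
\partial_j\omega_i\,\partial_i\omega_j=|\nabla\boldsymbol\omega|^2-|\operatorname{curl}\boldsymbol\omega|^2=|\nabla\boldsymbol\omega|^2-|\nabla q|^2.
$$

The last three formulas combine to

$$
\int_\Omega(|\boldsymbol\omega|^2-q^2)\,\Delta\psi=2\int_\Omega(\nabla^2\psi)\,\boldsymbol\omega\cdot\boldsymbol\omega.
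$$

Insert $\Delta\psi=1-\rho a$ and $\nabla^2\psi=\nabla\rho\,(\nabla\rho)^T+\rho\nabla^2\rho$. We obtain

$$
\|\boldsymbol\omega\|^2-\|q\|^2=\int_\Omega\Big(\rho a(|\boldsymbol\omega|^2-q^2)+2\rho(\nabla^2\rho)\,\boldsymbol\omega\cdot\boldsymbol\omega+2(\nabla\rho\cdot\boldsymbol\omega)^2\Big).
$$

By (5.7), the right-hand side is $b(Z,Z)$. The theorem now follows from (5.3) and (5.5). ∎

### 5.3 Uniform decay of the eigenvalues

For $j\ge1$ let

$$
\kappa_j:=\begin{cases}\ln(j+1)/j&\text{if }d=2,\\ j^{-1/2}&\text{if }d=3.\end{cases}
$$

**Theorem 5.2** *The form $b$ is compact on $H_0^1(\Omega)^5$. For all closed subspaces $W\subset H_0^1(\Omega)$ and $Q\subset L^2(\Omega)$, the compression of $E_W$ to $Q$ is compact, and its ordered eigenvalues satisfy*

$$
|\mu_j|\le C\kappa_j\qquad(j\ge1),
$$

*where $C$ depends only on $\Omega$ and $\rho$.*

*Proof* For $0<t\le1/2$, set $n(t):=t^{-1}\ln(1/t)$ if $d=2$, and $n(t):=t^{-2}$ if $d=3$. We construct a subspace $H_t\subset H_0^1(\Omega)$, of codimension at most $Cn(t)$, on which

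$$
\int_\Omega v^2/\rho\le Ct\,\|\nabla v\|^2.\tag{5.8}
$$

Take a Whitney decomposition of $\Omega$. It has $O(\ell^{1-d})$ cubes of each dyadic side length $\ell$, and on these $\rho$ is comparable to $\ell$. On the union of the cubes with $\ell\le t$ we have $1/\rho\le Ct/\rho^2$. Their total contribution is therefore at most $Ct\|\nabla v\|^2$, by Hardy's inequality.

Divide each cube with $\ell>t$ into equal subcubes of side comparable to $\sqrt{t\ell}$. Let $H_t$ consist of the functions with mean zero on every subcube. On each subcube, Poincaré's inequality gives $\int v^2/\rho\le Ct\int|\nabla v|^2$, which proves (5.8). The number of conditions is at most

$$
C\sum_{\substack{\ell\ \rm dyadic\\ t<\ell\le\operatorname{diam}\Omega}}\ell^{1-d}(\ell/t)^{d/2}\le Cn(t).
$$

Since $t$ is arbitrary, the embedding of $H_0^1(\Omega)$ into $L^2(\Omega,dx/\rho)$ is compact. By (5.2) and (5.3), $b$ and $E_W$ are compact as well. Moreover, $\|\nabla Z_Wp\|\le C\|p\|$, so

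$$
|\langle E_Wp,p\rangle|\le Ct\,\|p\|^2\qquad\text{whenever }Z_Wp\in H_t^5.
$$

This requirement imposes at most $Cn(t)$ linear conditions on $p\in Q$. By the minimax principle, applied to both signs, at most $Cn(t)$ eigenvalues exceed $Ct$ in modulus. Now take $t$ to be a sufficiently large fixed multiple of $\kappa_j$. The finitely many $j$ for which this gives $t>1/2$ are covered by the uniform bound on $\|E_W\|$. ∎

### 5.4 The superlinear estimate

Let $P_W$ be the orthogonal projection of $H_0^1(\Omega)$ onto $W$. We measure the richness of $W$ by

$$
\delta(W):=\|(I-P_W)\Delta^{-1}\|_{L^2\to H_0^1}.
$$

The operator $\Delta^{-1}:L^2\to H_0^1$ is compact and has dense range. Hence $\delta(W_n)\to0$ if and only if $P_{W_n}\to I$ strongly. For the usual finite element spaces $\delta(W_h)=O(h)$. Our second main theorem reads as follows.

**Theorem 5.3** *Let $d\in\{2,3\}$ and $\partial\Omega\in C^2$. There are $\delta_0,C>0$, depending only on $\Omega$ and $\rho$, with the following property. Let $W_h\subset H_0^1(\Omega)$ and $Q_h\subset L_0^2(\Omega)$ be any finite dimensional subspaces with $\delta(W_h)\le\delta_0$. Then*

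$$
\tfrac12\gamma^2I\le A_h\le CI,
$$

*and for all data and initial guesses the CG iteration for (5.4) satisfies*

$$
\left(\frac{\|e_k\|_{A_h}}{\|e_0\|_{A_h}}\right)^{1/k}\le\begin{cases}C\,\dfrac{\ln(k+1)}{k}&\text{if }d=2,\\[2mm] C\,k^{-1/2}&\text{if }d=3\end{cases}\qquad(k\ge1).\tag{5.9}
$$

*Proof* Let $T$ be the compact self-adjoint operator on $H_0^1(\Omega)^5$ that represents $b$. By (5.3), $E_W=Z_W^*TZ_W$. Stages 1 and 2 express $Z_W$ as a sum of products of fixed bounded operators and the self-adjoint projection $P_W$.

Suppose that $\delta(W_n)\to0$, and write $Z_\infty$ for $Z_W$ with $W=H_0^1(\Omega)$. Then $Z_{W_n}^*\to Z_\infty^*$ strongly. Since $T$ is compact, $Z_{W_n}^*T\to Z_\infty^*T$ in norm. Taking adjoints, we also have $TZ_{W_n}\to TZ_\infty$ in norm. Hence $\|E_{W_n}-E\|\to0$.

It follows that there is $\delta_0>0$ such that $\delta(W)\le\delta_0$ implies $\|E_W-E\|\le\gamma^2/2$. By Theorem 5.1, $I+E\ge\gamma^2I$ on $L_0^2(\Omega)$. This gives the lower bound for $A_h$, whatever $Q_h$ is. The upper bound follows from the uniform boundedness of $E_W$.

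By Lemma 3.1 and Theorem 5.2, the left-hand side of (5.9) is at most $C(\kappa_1\cdots\kappa_k)^{1/k}$. Since $k!\ge(k/\mathrm e)^k$, this is at most $C\kappa_k$. ∎

**Remark 5.4** (i) No relation between $W_h$ and $Q_h$ and no mesh regularity is required. In particular, equal order elements are allowed. The price is 8 or 16 scalar Poisson solves per step instead of 2 or 3. The theorem concerns convergence rates, and we make no claim about running times.

(ii) For $d=2$, (5.9) is the rate that [3] states for the undiscretized iteration. For $d=3$, [3] states the rate $k^{-2/3}$. That rate is derived from the bound $O(j^{1/3})$ for the sum of the first $j$ eigenvalue moduli of $S-\frac12I$ on harmonic pressures, which fails when multiplicities are counted. On the ball, $S$ has the eigenvalue $n/(2n+1)$ on the $2n+1$ independent homogeneous harmonic polynomials of degree $n$ [7], so the sum grows like $j^{1/2}$. The same example shows that the exponent $1/2$ in Theorem 5.2 cannot be improved.

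## 6 Estimates for smooth data

In this section $d\in\{2,3\}$, the boundary and $\rho$ are $C^\infty$, and $\mathbf f\in H^{m-1}(\Omega)^d$ for an integer $m\ge1$. Then $\|\mathbf u^*\|_{H^{m+1}}+\|p^*\|_{H^m}\le C\|\mathbf f\|_{H^{m-1}}$, see [15, Chap. I]. We assume the usual approximation properties

$$
\|\nabla(I-P_{W_h})v\|\le Ch^m\|v\|_{H^{m+1}},\qquad\|(I-\Pi_h)r\|\le Ch^m\|r\|_{H^m}\tag{6.1}
$$

for $v\in H^{m+1}\cap H_0^1$ and $r\in H^m\cap L_0^2$. They hold, for example, for boundary fitted curved elements of degrees $m$ and $m-1$ [4]. By density, they imply $\delta(W_h)\to0$.

We first show that the new scheme loses no order of accuracy.

**Theorem 6.1** *Under these assumptions, for small $h$ the solution of (5.4) satisfies*

$$
\|\nabla(\mathbf u^*-\mathbf u_h)\|+\|p^*-p_h\|\le Ch^m\|\mathbf f\|_{H^{m-1}}.
$$

*Proof* By (5.1) and Theorem 5.1,

$$
A_h(p_h-\Pi_hp^*)=\Pi_h\big[(g_h-g)+(E-E_{W_h})p^*+E_{W_h}(p^*-\Pi_hp^*)\big].\tag{6.2}
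$$

The functions $g_h$ and $E_{W_h}p^*$ arise from $g$ and $Ep^*$ by applying $P_{W_h}$ after each Poisson solve. All stages are uniformly bounded. The first two terms in the bracket are therefore bounded by a constant times the sum of the projection errors of the exact intermediate solutions. It suffices to show that these solutions are bounded in $H^{m+1}$ by $C\|\mathbf f\|_{H^{m-1}}$.

For $g$ and for stages 1 and 2 this follows from elliptic regularity. By (5.7), stage 3 reads

$$
-\Delta Y=\big(-aq,\ \ a\boldsymbol\omega+2(\nabla^2\rho)\boldsymbol\omega,\ \ 2\nabla\rho\cdot\boldsymbol\omega\big).
$$

The singular weight has cancelled, and $a$ is smooth up to the boundary. Elliptic regularity thus applies to stages 3 and 4 as well.

Now (6.1), (6.2) and Theorem 5.3 give the pressure estimate. Finally,

$$
\|\nabla(\mathbf u^*-\mathbf u_h)\|\le\|\nabla(I-P_{W_h})\mathbf u^*\|+\|p^*-p_h\|.\qquad∎
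$$

Theorem 4.5 concerns the worst case. Our last result describes what remains of superlinear convergence for the standard method when the data are smooth.

**Theorem 6.2** *Assume in addition that $S_h\ge\gamma_0^2I$, with $\gamma_0>0$ independent of $h$. Then the Krylov–Uzawa iteration for (2.4), started from zero, satisfies*

$$
\|e_k\|\le C\big(k^{-ck}+h^m\big)\|\mathbf f\|_{H^{m-1}}\qquad(k\ge1),
$$

*with $C,c>0$ independent of $h$ and $k$. In particular, the accuracy $O(h^m)$ is reached in $O\big(\ln(1/h)/\ln\ln(1/h)\big)$ steps.*

*Proof* We may assume that $\|\mathbf f\|_{H^{m-1}}=1$. The operator $S$ is bounded on $H^m\cap L_0^2$. For $r$ in this space and $r_h\in Q_h$, (6.1) gives

$$
\|S_hr_h-Sr\|\le\|r_h-r\|+Ch^m\|r\|_{H^m}.\tag{6.3}
$$

Let $P_j$ be the polynomial of Lemma 3.1 for $A=I+E$ on $L_0^2(\Omega)$, and set $\widetilde P_j(\lambda):=P_j(3\lambda-2\lambda^2)$. By Theorems 5.1 and 5.2, $\|\widetilde P_j(S)\|\le(C\kappa_j)^j$.

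The polynomial $\widetilde P_j$ has $j$ quadratic factors with uniformly bounded coefficients. By (6.3), applying one factor in $S_h$ to $r_h$ and in $S$ to $r$ increases $\|r_h-r\|+h^m\|r\|_{H^m}$ by at most a fixed multiple. The solution $p_h$ of (2.4) satisfies $\|p_h-p^*\|\le Ch^m$, see [6]. Hence

$$
\|\widetilde P_j(S_h)p_h\|\le C_1^{\,j+1}\big(\kappa_j^{\,j}+h^m\big)
$$

for some constant $C_1$. Since $e_0=\pm p_h$, the choice $(1-\lambda)^{k-2j}\widetilde P_j(\lambda)$ in (3.1) yields

$$
\|e_k\|\le\gamma_0^{-1}(1-\gamma_0^2)^{k-2j}\,C_1^{\,j+1}\big(\kappa_j^{\,j}+h^m\big)\qquad(2\le2j\le k).
$$

Fix an integer $N\ge3$ with $C_1(1-\gamma_0^2)^{N-2}\le1$. For $k\ge N$ take $j=\lfloor k/N\rfloor$, and note that $\kappa_j^{\,j}\le Ck^{-ck}$. For $k<N$ the estimate follows from $\|e_k\|_{S_h}\le\|e_0\|_{S_h}$. ∎

## References

1. Axelsson, O.: Iterative Solution Methods. Cambridge University Press, Cambridge (1994)
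2. Axelsson, O., Karátson, J.: Mesh independent superlinear PCG rates via compact-equivalent operators. SIAM J. Numer. Anal. **45**, 1495–1516 (2007)
3. Axelsson, O., Karátson, J.: Krylov improvements of the Uzawa method for Stokes type operator matrices. Numer. Math. **148**, 611–631 (2021)
4. Bernardi, C.: Optimal finite-element interpolation on curved domains. SIAM J. Numer. Anal. **26**, 1212–1240 (1989)
5. Bernardi, C., Costabel, M., Dauge, M., Girault, V.: Continuity properties of the inf-sup constant for the divergence. SIAM J. Math. Anal. **48**, 1250–1271 (2016)
6. Boffi, D., Brezzi, F., Fortin, M.: Mixed Finite Element Methods and Applications. Springer, Heidelberg (2013)
7. Crouzeix, M.: On an operator related to the convergence of Uzawa's algorithm for the Stokes equation. In: Bristeau, M.O., et al. (eds.) Computational Science for the 21st Century, pp. 242–249. Wiley, Chichester (1997)
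8. Dorostkar, A., Neytcheva, M., Serra-Capizzano, S.: Spectral analysis of coupled PDEs and of their Schur complements via Generalized Locally Toeplitz sequences in 2D. Comput. Methods Appl. Mech. Eng. **309**, 74–105 (2016)
9. Francesconi, F., Karátson, J., Lados, B., Rowlett, J.: Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues. arXiv:2610.14946 (2026)
10. Friedrichs, K.: On certain inequalities and characteristic value problems for analytic functions and for functions of two variables. Trans. Am. Math. Soc. **41**, 321–364 (1937)
11. Gantmacher, F.R.: The Theory of Matrices, Vol. 2. Chelsea, New York (1959)
12. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
13. He, Y., MacLachlan, S.P.: Local Fourier analysis for mixed finite-element methods for the Stokes equations. J. Comput. Appl. Math. **357**, 161–183 (2019)
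14. Lichtenstein, L.: Über die erste Randwertaufgabe der Elastizitätstheorie. Math. Z. **20**, 21–28 (1924)
15. Temam, R.: Navier–Stokes Equations: Theory and Numerical Analysis. North-Holland, Amsterdam (1979)
16. Velte, W.: On inequalities of Friedrichs and Babuška–Aziz in dimension three. Z. Anal. Anwend. **17**, 843–857 (1998)
17. Verfürth, R.: A combined conjugate gradient-multi-grid algorithm for the numerical solution of the Stokes problem. IMA J. Numer. Anal. **4**, 441–455 (1984)
18. Winther, R.: Some superlinear convergence results for the conjugate gradient method. SIAM J. Numer. Anal. **17**, 14–17 (1980)
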